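\documentclass[12pt]{article}
\usepackage{bm}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bk}{{\bm{k}}}
\newcommand{\bx}{{\bm{x}}}
\newcommand{\bz}{{\bm{z}}}
\newcommand{\bA}{{\bm{A}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\D}{\mathcal{D}}

\title{\bf Consistency of hierarchical shrinkage Gaussian processes:
a short proof by projecting residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical shrinkage Gaussian process (HierGP) of \cite{tang2023} is a
series prior for response surfaces with structured sparsity. Its main
theoretical guarantee is almost sure posterior consistency for the surface and
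the noise level, under both fixed and random designs. The existing proof rests
on a general theorem whose tests are built by covering a class of smooth
functions. We give a short, self-contained proof with no covering and no
construction of tests. A change of measure shows that the standardized
residuals of a posterior draw resemble white noise. One orthogonal projection
and the triangle inequality then recover the surface and the noise level
together. The argument is the same in every dimension. It yields all four
consistency statements for the HierGP, with posterior probabilities that decay
exponentially in the sample size.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gaussian processes (GPs) are a standard tool for emulating expensive computer
simulations. When few runs are available, it helps to build into the prior the
belief that a few low-order effects dominate the response. \cite{tang2023} do
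this by placing the cumulative shrinkage prior of \cite{legramanti2020} on the
coefficients of a basis expansion. Their main result for this model, the
HierGP, is posterior consistency. It is stated as their Theorem 2 for fixed
designs and their Theorem 3 for random designs, and we reprove both. (Their
Theorem 4, which is derived from \citealp{song2017}, concerns a different prior
and is not treated here.)

The original proof checks the hypotheses of \cite{choi2007}, and most of its
work lies in that reference. One needs a consistency theorem for non-identically
distributed data, a sieve of functions with bounded derivatives, the covering
numbers of this sieve, and tests that are uniformly powerful over both the
function and the noise level. Other routes have comparable prerequisites. The
method of \cite{walker2004} sums square roots of prior masses over a countable
cover; see \citet[Section 7]{choi2008} for series priors in regression.
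\cite{vaart2008} use Gaussian isoperimetry and metric entropy, and restrict the
noise level to a compact interval. \cite{chatterjee2018} work through a general
theorem with seven conditions, including a sieve condition. Recently,
\cite{bariletto2026} removed prior entropy conditions in a different problem,
density estimation by Gaussian mixtures.

Our proof uses the additive form of the model. Let $(f_0,\sigma_0)$ be the
truth, let $(f,\sigma)$ be a posterior draw, and let $\bz^0$ and $\bz$ be their
vectors of standardized residuals. At the design points,
\begin{equation}
f-f_0=\sigma_0\bz^0-\sigma\bz .
\label{eq:identity}
\end{equation}
The left side lies close to a subspace of dimension $o(n)$, because the prior
scales are summable. Both vectors on the right resemble white noise, so they are
nearly orthogonal to that subspace. Hence both sides are small, and comparing
the lengths of $\sigma\bz$ and $\sigma_0\bz^0$ shows that $\sigma$ is close to
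$\sigma_0$. The required estimates are made under the joint Bayesian law of
parameter and data, where $\bz$ is exactly standard normal, and are then
transferred to the posterior.

Several of these ingredients are known. The transfer step is the classical
argument of \cite{schwartz1965} and \cite{barron1988}, which \cite{kleijn2017}
develops into a general way of turning Bayesian limits into frequentist ones.
Replacing entropy by approximation with a linear operator is an idea of
\cite{gine2011}, and tests based on least squares are used for sparse linear
models by \cite{song2017}. For random designs, we follow \cite{vaart2011} in
comparing empirical and population distances one function at a time, under the
prior integral. Our contribution is to reduce the HierGP theorems to
\eqref{eq:identity}, with a choice of subspace that needs only the original
summability assumption. None of the results just cited is assumed in the proof.

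Section \ref{sec:model} recalls the prior. Section \ref{sec:theory} states the
results and compares the two proofs, and Section \ref{sec:conclusion} closes
with some remarks. Appendix \ref{sec:proofs} contains the complete argument.

\section{Model Specification}
\label{sec:model}

Let $\mathcal{X}=[0,1]^d$ with $d\ge1$. The data
$\D_n=\{(\bx_i,y_i)\}_{i=1}^n$ are modeled as
\begin{equation}
y_i=f(\bx_i)+\sigma z_i,\qquad
f=\sum_{\bk\in\mathcal{I}}\lambda_\bk\phi_\bk ,
\label{eq:model}
\end{equation}
where the $z_i$ are i.i.d.\ $N(0,1)$ and independent of the design and the
parameters, $\mathcal{I}\subseteq\mathbb{N}_0^d$, and the $\phi_\bk$ are
orthonormal in $L^2(\mathcal{X})$. The HierGP first draws the cumulative weights
\[
w_\bk=\prod_{m=1}^d\prod_{j=1}^{k_m}(1-\nu_{j,m}),\qquad
\nu_{j,m}\stackrel{i.i.d.}{\sim}\mathrm{Beta}(1,\alpha).
\]
Given these, the scales $\sigma_\bk$ are independent. Each takes its slab value
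$\sigma_{\bk,0}>0$ with probability $w_\bk$, and the spike value
$\sigma_\infty\ge0$ otherwise. The slab values are fixed in advance, as in the
consistency theorems of \cite{tang2023}. The coefficients are
$\lambda_\bk=\sigma_\bk\xi_\bk$, with $\xi_\bk$ i.i.d.\ $N(0,1)$ and independent
of the scales. The noise variance $\sigma^2$ has an independent inverse-gamma
prior. We write $\Pi_1^*$ for the resulting prior on the coefficients and
$\sigma$.

An infinite expansion makes sense only if $\sigma_\infty=0$. Indeed,
$\sum_\bk\E w_\bk\le(1+\alpha)^d$, so almost surely all but finitely many scales
take the spike value, and $\sigma_\infty>0$ would give
$\sum_\bk\lambda_\bk^2=\infty$. We cover both cases in which the prior is
defined: $\mathcal{I}$ infinite with $\sigma_\infty=0$, and $\mathcal{I}$ finite
with any $\sigma_\infty$. In either case, put
$\tau_\bk=\max(\sigma_{\bk,0},\sigma_\infty)$, so that
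$|\lambda_\bk|\le\tau_\bk|\xi_\bk|$.

\section{Consistency results}
\label{sec:theory}

Let $Q_0$ be the law of the infinite data sequence when \eqref{eq:model} holds
with parameters $f_0$ and $\sigma_0>0$. Write $\|g'\|_\infty$ for the supremum
of the Euclidean norm of $\nabla g$; another norm would only change a constant
in \eqref{eq:riemann}. The assumptions are those of \cite{tang2023}.

\begin{enumerate}[label=(A\arabic*)]
\item \textit{Basis representation}:
$f_0=\sum_{\bk\in S}\lambda^0_\bk\phi_\bk$ for a finite set
$S\subseteq\mathcal{I}$. We set $\lambda_\bk^0=0$ for $\bk\notin S$.

\item \textit{Smoothness}: The numbers $a_\bk=\|\phi_\bk\|_\infty$ and
$b_\bk=\|\phi'_\bk\|_\infty$ satisfy
$\sum_\bk(a_\bk+b_\bk)\sigma_{\bk,0}<\infty$.

\item \textit{Random design}: The $\bx_i$ are i.i.d.\ with an arbitrary law
$P_0$ on $\mathcal{X}$.

\item \textit{Fixed design}: For a constant $K_d\in(0,1]$, every hypercube in
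$\mathcal{X}$ of volume at least $(K_dn)^{-1}$ contains one of
$\bx_1,\dots,\bx_n$.

\item \textit{Prior modification}: For a constant $V>\|f_0'\|_\infty$, the prior
$\Pi_2^*$ is $\Pi_1^*$ conditioned on $\Omega=\{\|f'\|_\infty<V\}$.
\end{enumerate}

By (A2), $\sum_\bk(a_\bk+b_\bk)\tau_\bk<\infty$. Thus the series for $f$ and for
its gradient converge uniformly, almost surely.

Let $P_n$ be the empirical measure of the design. Let $p$ and $p_0$ be the
densities of $(\bx,y)$ under $(f,\sigma)$ and $(f_0,\sigma_0)$, relative to the
product of $P_0$ and Lebesgue measure, and let
$d_{P_0}(f,f_0)=\inf\{t>0:P_0(|f-f_0|>t)<t\}$. The four neighborhoods of the
truth are
\begin{align*}
W_{\epsilon,n}&=\Big\{(f,\sigma):\textstyle\int|f-f_0|\,dP_n<\epsilon,\
 |\sigma/\sigma_0-1|<\epsilon\Big\},\\
L_{\epsilon}&=\Big\{(f,\sigma):\textstyle\int|f-f_0|\,d\bx<\epsilon,\
 |\sigma/\sigma_0-1|<\epsilon\Big\},\\
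U_{\epsilon}&=\Big\{(f,\sigma):d_{P_0}(f,f_0)<\epsilon,\
 |\sigma/\sigma_0-1|<\epsilon\Big\},\\
H_{\epsilon}&=\Big\{(f,\sigma):d_H(p,p_0):=
 \textstyle\iint(\sqrt p-\sqrt{p_0})^2\,dy\,dP_0<\epsilon\Big\}.
\end{align*}
We say that a sequence of posterior probabilities \textit{vanishes
exponentially} if there is a constant $c>0$ such that, $Q_0$-almost surely, its
$n$-th term is at most $e^{-cn}$ for all large $n$. Such a sequence tends to
zero almost surely, which is the conclusion stated by \cite{tang2023}.

\begin{theorem}[Fixed design]
\label{thm:fixed}
Under \textup{(A1)}, \textup{(A2)}, \textup{(A4)} and \textup{(A5)}, for every
$\epsilon>0$:
\begin{enumerate}[label=(\alph*)]
\item $\Pi_2^*(W_{\epsilon,n}^c\mid\D_n)$ vanishes exponentially;
\item $\Pi_2^*(L_{\epsilon}^c\mid\D_n)$ vanishes exponentially.
\end{enumerate}
\end{theorem}

\begin{theorem}[Random design]
\label{thm:random}
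Under \textup{(A1)}, \textup{(A2)} and \textup{(A3)}, for every $\epsilon>0$,
both $\Pi_1^*(U_\epsilon^c\mid\D_n)$ and $\Pi_1^*(H_\epsilon^c\mid\D_n)$ vanish
exponentially.
\end{theorem}

Both theorems follow from one statement about the design points. For
$\bm{u}\in\mathbb{R}^n$ put $\|\bm{u}\|_n^2=n^{-1}\sum_{i=1}^nu_i^2$. In vector
expressions, a function $g$ stands for $(g(\bx_i))_{i=1}^n$.

\begin{proposition}[Consistency at the design points]
\label{prop:core}
Assume \textup{(A1)} and \textup{(A2)}. Let $\Pi$ be either $\Pi_1^*$ or the
prior $\Pi_2^*$ of \textup{(A5)}. Let the design be any fixed sequence, or be
random as in \textup{(A3)}. Put
\[
\rho_n=\|f-f_0\|_n+|\sigma-\sigma_0| .
\]
Then $\Pi(\rho_n>\epsilon\mid\D_n)$ vanishes exponentially for every
$\epsilon>0$.
\end{proposition}

The proof projects \eqref{eq:identity} onto the span of the basis functions with
$\bk\in S$ or $a_\bk\tau_\bk>1/n$. This threshold serves two purposes. Only
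$o(n)$ terms are retained, and the discarded part of the series exceeds any
fixed level with exponentially small prior probability. No bound is placed on
the retained coefficients, and small and large values of $\sigma$ need no
separate treatment.

This also explains why the dimension plays no role. The original proof is
written for $d=1$ and extended to larger $d$ by analogy. Its sieve bounds $f$
and $f'$ by a number $M_n$ of order $n^\gamma$, with $1/2<\gamma<1$. At a fixed
radius, the supremum-norm entropy of this sieve has order $M_n^d$
\citep{kolmogorov1961}. That exceeds $n$ once $d\ge2$, so a union bound over
such a cover does not extend directly. Our argument needs only the rank of a
projection, which is $o(n)$ for every $d$.

\section{Conclusion}
\label{sec:conclusion}

We have proved the fixed and random design consistency theorems for the HierGP
from a change of measure, one projection and elementary tail bounds. The proof
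also shows which assumptions matter. Theorem \ref{thm:fixed}(a) holds for every
design and for the unmodified prior, so (A4) and (A5) are used only for the
$L_1$ statement. For $\Pi_1^*$ the derivative bounds can be dropped, by deleting
$b_\bk$ from the proof of claim (1) below. The cumulative weights enter only
through their positivity.

For that last reason, the argument does not measure the benefit of effect
hierarchy and heredity. Our exponential bounds concern neighborhoods of fixed
radius. They do not settle the question, raised by \cite{tang2023}, of whether
this structure improves contraction rates.

\appendix
\section{Technical Proofs}
\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:core}}

\begin{proof}
Let $\M$ be the joint law of parameter and data: draw the parameter from $\Pi$,
independently of the design, and generate the responses by \eqref{eq:model}.
Call a sequence of events $B_n$, each determined by the parameter and $\D_n$,
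\textit{rare} if $\M(B_n)\le e^{-cn}$ for some $c>0$ and all large $n$. In
$\Pi(B_n\mid\D_n)$, the data are held at their observed values.

With $\bm{y}=(y_i)_{i=1}^n$ and $t_\bk=a_\bk\tau_\bk$, define
\[
\bz=\frac{\bm{y}-f}{\sigma},\qquad
\bz^0=\frac{\bm{y}-f_0}{\sigma_0},\qquad
F_n=S\cup\{\bk:t_\bk>1/n\},\qquad
T_n=\sum_{\bk\notin F_n}a_\bk|\lambda_\bk| .
\]
Let $\bA_n$ be the orthogonal projection of $\mathbb{R}^n$ onto the span of the
vectors $(\phi_\bk(\bx_i))_{i=1}^n$, $\bk\in F_n$. Call
$\bm{u}\in\mathbb{R}^n$ \textit{$\delta$-typical} if
\[
\big|\|\bm{u}\|_n-1\big|\le\delta\qquad\text{and}\qquad
\|\bA_n\bm{u}\|_n\le\delta .
\]
We establish three claims, for every $\delta\in(0,1)$.
\begin{enumerate}[label=(\arabic*)]
\item \textit{Prior support}: $\Pi(\|f-f_0\|_\infty<\delta)>0$.
\item \textit{Change of measure}: If $B_n$ is rare, then $\Pi(B_n\mid\D_n)$
vanishes exponentially.
\item \textit{Tail bounds}: The events $\{T_n>\delta\}$ and
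$\{\bz\text{ is not $\delta$-typical}\}$ are rare. Also, $Q_0$-almost surely,
$\bz^0$ is $\delta$-typical for all large $n$.
\end{enumerate}

\textit{Proof of (1).} Choose a finite set $F\supseteq S$ with
$\sum_{\bk\notin F}(a_\bk+b_\bk)\tau_\bk<\delta/2$. Under $\Pi_1^*$, the three
events
\begin{gather*}
\{\sigma_\bk=\sigma_{\bk,0}\text{ for all }\bk\in F\},\\
\Big\{\sum_{\bk\in F}(a_\bk+b_\bk)|\sigma_{\bk,0}\xi_\bk-\lambda_\bk^0|
<\frac\delta2\Big\},\qquad
\Big\{\sum_{\bk\notin F}(a_\bk+b_\bk)\tau_\bk|\xi_\bk|<\frac\delta2\Big\}
\end{gather*}
are independent. Each has positive probability: the first because the weights
are positive, the second because a standard normal vector has full support, and
the third because the sum has mean below $\delta/2$. On their intersection,
$\|f-f_0\|_\infty+\|f'-f_0'\|_\infty<\delta$. This proves (1) for $\Pi_1^*$. If
$\delta<V-\|f_0'\|_\infty$, the intersection also lies in $\Omega$. Hence
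$\Pi_1^*(\Omega)>0$, and (1) holds for $\Pi_2^*$.

\medskip
\textit{Proof of (2).} The likelihood ratio against the truth, and the
posterior, are
\[
R_n=\Big(\frac{\sigma_0}{\sigma}\Big)^n
\exp\Big\{\frac n2\big(\|\bz^0\|_n^2-\|\bz\|_n^2\big)\Big\},\qquad
\Pi(B_n\mid\D_n)=\frac{\int\mathbf{1}_{B_n}R_n\,d\Pi}{\int R_n\,d\Pi}.
\]
By Fubini's theorem, the numerator has $Q_0$-expectation $\M(B_n)$, which is at
most $e^{-cn}$ for large $n$. By Markov's inequality and the Borel--Cantelli
lemma, the numerator is almost surely at most $e^{-cn/2}$ for all large $n$.

For the denominator, fix $0<\eta<\min(1,c/6)$ and let
\[
G=\{\|f-f_0\|_\infty\le\eta\sigma_0,\ \ \sigma_0\le\sigma\le e^\eta\sigma_0\}.
\]
Then $\Pi(G)>0$, by (1) and the independent inverse-gamma prior. On $G$ we have
$\|\bz\|_n\le\|\bz^0\|_n+\eta$, and therefore
\[
n^{-1}\log R_n\ge-\eta-\eta\|\bz^0\|_n-\eta^2/2 .
\]
The strong law of large numbers gives $\|\bz^0\|_n\to1$ almost surely. The
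denominator is thus eventually at least $\Pi(G)e^{-3\eta n}$. Since
$3\eta<c/2$, (2) follows.

\medskip
\textit{Proof of (3).} Since $\sum_\bk t_\bk<\infty$, dominated convergence
gives
\begin{equation}
|F_n|+n\sum_{\bk\notin F_n}t_\bk\ \le\
|S|+n\sum_\bk\min(t_\bk,1/n)\ =\ o(n).
\label{eq:count}
\end{equation}
For $\bk\notin F_n$ we have $nt_\bk\le1$. So, under $\Pi_1^*$, Jensen's
inequality and \eqref{eq:count} yield
\[
\E e^{nT_n}\le\prod_{\bk\notin F_n}\E e^{nt_\bk|\xi_\bk|}
\le\prod_{\bk\notin F_n}\big(\E e^{|\xi_\bk|}\big)^{nt_\bk}=e^{o(n)} .
\]
Thus $\Pi_1^*(T_n>\delta)\le e^{-n\delta+o(n)}$. As
$\Pi_2^*\le\Pi_1^*/\Pi_1^*(\Omega)$, the event $\{T_n>\delta\}$ is rare for both
priors.

Under $\M$, the vector $\bz$ is standard normal and independent of the design.
Given the design, $n\|\bA_n\bz\|_n^2$ is therefore $\chi^2_r$ with $r\le|F_n|$,
and $n\|\bz\|_n^2$ is $\chi^2_n$. Recall that $\E e^{s\chi_r^2}=(1-2s)^{-r/2}$
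for $s<1/2$. Markov's inequality, with $s=1/4$ and with $s=(1-1/v)/2$
respectively, gives
\begin{align*}
\M(\|\bA_n\bz\|_n>\delta)&\le2^{|F_n|/2}e^{-n\delta^2/4},\\
\M\big(\big|\|\bz\|_n-1\big|>\delta\big)&\le
\sum_{v=(1\pm\delta)^2}(ve^{1-v})^{n/2}.
\end{align*}
Both bounds decay exponentially, by \eqref{eq:count} and because $ve^{1-v}<1$
for $v\ne1$. The same bounds hold for $\bz^0$ under $Q_0$, so the
Borel--Cantelli lemma completes the proof of (3).

\medskip
\textit{Combining the claims.} Let $\delta\le1/6$. By (2) and (3), outside a set
whose posterior probability vanishes exponentially, $T_n\le\delta$ and both
$\bz$ and $\bz^0$ are $\delta$-typical. Suppose this is so, and put $h=f-f_0$.
Since $S\subseteq F_n$, the vector $h$ lies within $T_n$ of the range of
$\bA_n$, so $\|h-\bA_nh\|_n\le\delta$. Now use $h=\sigma_0\bz^0-\sigma\bz$
twice:
\begin{align*}
\|h\|_n&\le\delta+\sigma_0\|\bA_n\bz^0\|_n+\sigma\|\bA_n\bz\|_n
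 \le(1+\sigma_0+\sigma)\delta,\\
|\sigma-\sigma_0|&\le\big|\sigma\|\bz\|_n-\sigma_0\|\bz^0\|_n\big|
 +(\sigma_0+\sigma)\delta\le\|h\|_n+(\sigma_0+\sigma)\delta .
\end{align*}
Hence $\rho_n\le3\delta(1+\sigma_0+\sigma)\le3\delta(1+2\sigma_0+\rho_n)$, and
so $\rho_n\le6(1+2\sigma_0)\delta$. This is at most $\epsilon$ when $\delta$ is
small enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}

\begin{proof}
Write $h=f-f_0$. Part (a) follows from Proposition \ref{prop:core}, since
$\int|h|\,dP_n\le\|h\|_n$.

For (b), take $n\ge1/K_d$ and $J=\lfloor(K_dn)^{1/d}\rfloor$. Divide
$\mathcal{X}$ into $J^d$ closed cubes of side $1/J$. By (A4) we can select a
design point in each cube, and no point is selected more than $2^d$ times. On
$\Omega$, which has posterior probability one, $h$ is $2V$-Lipschitz. Comparing
$|h|$ on each cube with its value at the selected point, and using
$(2J)^d\ge K_dn$, we get
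\begin{equation}
\int|h|\,d\bx\le\frac{2^d}{J^d}\sum_{i=1}^n|h(\bx_i)|+\frac{2V\sqrt d}{J}
\le\frac{4^d}{K_d}\|h\|_n+\frac{2V\sqrt d}{J}.
\label{eq:riemann}
\end{equation}
As $J\to\infty$, Proposition \ref{prop:core} gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}

\begin{proof}
Write $h=f-f_0$ and $\Delta=\int\min(|h|,1)\,dP_0$, and let $0<\delta<1/2$. The
inequality of \cite{hoeffding1963} states that an average of $n$ i.i.d.\
variables in $[0,1]$ falls more than $\delta$ below its mean with probability at
most $e^{-2n\delta^2}$. Under $\M$ and given $f$, the variables
$\min(|h(\bx_i)|,1)$ are i.i.d.\ with mean $\Delta$, and their average is at
most $\|h\|_n$. The event $\{\Delta>\|h\|_n+\delta\}$ is therefore rare. By
claim (2) and Proposition \ref{prop:core},
\begin{equation}
\Delta\le2\delta\qquad\text{and}\qquad|\sigma-\sigma_0|\le\delta
\label{eq:pop}
\end{equation}
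outside a set whose posterior probability vanishes exponentially.

It remains to see that \eqref{eq:pop} places $(f,\sigma)$ in
$U_\epsilon\cap H_\epsilon$ when $\delta$ is small. For $\sqrt\Delta<t<1$,
Markov's inequality gives $P_0(|h|>t)\le\Delta/t<t$. Hence
$d_{P_0}(f,f_0)\le\sqrt\Delta$. For the Hellinger distance, a Gaussian integral
in $y$ gives
\begin{align*}
\tfrac12d_H(p,p_0)
&=1-\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{1/2}
\int\exp\Big\{-\frac{h^2}{4(\sigma^2+\sigma_0^2)}\Big\}\,dP_0\\
&\le\frac{(\sigma-\sigma_0)^2}{\sigma^2+\sigma_0^2}
+\int\min\Big(\frac{h^2}{4\sigma_0^2},1\Big)\,dP_0
\ \le\ \frac{(\sigma-\sigma_0)^2}{\sigma_0^2}+(1+\sigma_0^{-2})\Delta .
\end{align*}
Here we used $1-v\sqrt u\le(1-u)+(1-v)$ for $u,v\in[0,1]$, and
$1-e^{-s}\le\min(s,1)$ for $s\ge0$. Under \eqref{eq:pop}, the bounds on
$d_{P_0}$, $d_H$ and $|\sigma/\sigma_0-1|$ all tend to zero with $\delta$, as
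required.
\end{proof}

\end{document}
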